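\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotically Tight Ratios for Online Budget-Constrained\\
DR-Submodular Problems with Bounded Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online maximization of monotone DR-submodular functions under linear
budgets, with down-closed convex action sets, in the model of Sadeghi, Eghbali
and Fazel. Earlier guarantees are of order $1/\ln\theta$, where $\theta=U/L$ is
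the spread of the value-to-weight ratios. Suppose that the elasticity
$\ip{\nabla H(x)}{x}/H(x)$ of each objective is at most $\beta<1$ wherever at
least a $1/\theta$ fraction of its budget is spent. We prove that, as
$\theta\to\infty$, the optimal competitive ratio is
$(1+o(1))\big((2-\beta)\ln\theta\big)^{-\beta}$. For concave objectives it is
$(1+o(1))(\ln\theta)^{-\beta}$. A deterministic algorithm attains both ratios
for any number of budgets. The matching hardness results hold for one budget
and for randomized algorithms with unlimited computation. Without budgets, for
objectives homogeneous of degree $\beta$ and arbitrarily many agents, the
optimal ratio is exactly $(\beta/(2-\beta))^{\beta}$.
\end{abstract}

\section{Introduction}
In online budgeted allocation, an algorithm spends limited resources on items
that arrive one at a time, and it cannot take a decision back. Its competitive
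ratio is the fraction of the offline optimum that it secures on every input.
For one budget and linear values with value-to-weight ratios in $[L,U]$, the
best ratio is $1/(1+\ln\theta)$, where $\theta=U/L$ \cite{ZCL}.

Sadeghi, Eghbali and Fazel \cite{SEF} extended the problem to $n$ agents whose
objectives have Diminishing Returns (DR) but need not be concave. They state the
ratio $1/(1-\alpha+\ln\theta)$ for $n=1$, and a ratio asymptotic to
$(1-1/e)/\ln\theta$ for $n>1$. Their curvature parameter $\alpha\in[-1,0]$ is
defined so that $1+\alpha$ is the \emph{infimum} of the elasticity
$\ip{\nabla H(x)}{x}/H(x)$ over the points within the budget. Curvature only
weakens these bounds, and the evidence for their tightness comes from linear
objectives.

We ask how far the bounds can be improved when the objectives are curved. The
answer is governed by an \emph{upper} bound $\beta$ on the same quotient, which
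we require wherever at least a $1/\theta$ fraction of the budget is spent. The
following results are for down-closed convex action sets and fixed $\beta$.
\begin{itemize}
\item For every $n$ and $\beta\in(0,1]$, a deterministic algorithm has ratio
$(1-o(1))((2-\beta)\ln\theta)^{-\beta}$ as $\theta\to\infty$. If the objectives
are concave, its ratio is $(1-o(1))(\ln\theta)^{-\beta}$
(Theorem~\ref{thm:alg}).
\item For $\beta<1$, both ratios are optimal, including their leading constants.
This holds already for $n=1$, and against randomized algorithms with unlimited
computation (Theorem~\ref{thm:hard}). So non-concavity costs asymptotically the
factor $(2-\beta)^\beta$.
\item Without budgets, for objectives homogeneous of degree $\beta<1$ and
arbitrarily many agents, the optimal ratio is exactly
$(\beta/(2-\beta))^\beta$ (Theorem~\ref{thm:welfare}).
\end{itemize}
Homogeneous objectives have $\beta=1+\alpha$. For them, the expression
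$1-\alpha+\ln\theta$ of \cite{SEF} can therefore be lowered asymptotically to
$((1-\alpha)\ln\theta)^{1+\alpha}$, and no further.

The exponent $\beta$ comes from a scaling argument, and the main work lies in
the constant. We exhibit two ways of adding an item to a homogeneous
DR-submodular function that yield exactly the same function when the item
arrives, but that interact differently with later items. This hides a valuable
solution from an algorithm that knows everything about the past.

\subsection{Notation}
Let $[m]=\{1,\dots,m\}$. As in \cite{SEF}, a matrix $X$ has rows $\hat x_i^T$,
columns $x_t$ and entries $x_{i,t}$. The symbols $\preceq$ and $\vee$ denote the
coordinatewise order and maximum. We write $e_t$ for a standard basis vector,
$\mathbf 1$ for the all-ones vector, $\nabla_t$ for the $t$-th partial
derivative, and $u_+=\max\{u,0\}$.

\section{Diminishing Returns and elasticity}
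\begin{definition}
Let $H$ be a continuous function on a box in $\R^m_+$, possibly unbounded, with
a corner at the origin, and let $H(0)=0$. We call $H$ \emph{monotone
DR-submodular} if it is continuously differentiable away from the origin and
$0\preceq\nabla H(y)\preceq\nabla H(x)$ whenever $0\ne x\preceq y$. Its
\emph{elasticity} at $x$ is $\ip{\nabla H(x)}{x}/H(x)$.
\end{definition}
Such a function is concave along non-negative directions \cite{Bian}. Thus, for
$y\succeq0$, each of the inequalities
\begin{equation}\label{eq:dr}
\ip{\nabla H(x+y)}{y}\le H(x+y)-H(x)\le\ip{\nabla H(x)}{y}
\end{equation}
holds whenever its gradient is taken at a nonzero point. In particular the
elasticity never exceeds $1$.

\subsection{Examples}
A function that is homogeneous of degree $\beta$, meaning
$H(sx)=s^\beta H(x)$ for $s\ge0$, has elasticity $\beta$ everywhere. The
concave-over-modular functions $\sum_j(a_j^Tx)^\beta$ with positive $a_j$ are of
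this kind. If $F$ is monotone DR-submodular and positive away from the origin,
then $F^\beta$ is monotone DR-submodular with elasticity at most $\beta$. Here
$F$ may be a multilinear extension or a non-concave quadratic. An upper bound on
the elasticity is preserved by sums.

\section{Problem Statement}
The offline problem of \cite{SEF} is
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\text{maximize}&\sum_{i=1}^nH_i(\hat x_i)\\[2pt]
\text{subject to}&x_t\in F_t\ \ (t\in[m]),\qquad
\hat c_i^T\hat x_i\le1\ \ (i\in[n]).
\end{array}
\end{equation}
We take the costs $c_{i,t}$ to be positive. Each $F_t\subseteq\R^n_+$ is
nonempty, compact, convex and down-closed. Down-closedness is not imposed in
\cite{SEF}, but the boxes and simplices in its applications have this property.
Each $H_i$ is monotone DR-submodular on a box that contains every row allowed by
the sets $F_t$.

At step $t$ the algorithm learns $c_t$, $F_t$ and the restriction of every $H_i$
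to the first $t$ coordinates, with the other coordinates set to zero. It then
fixes $x_t$. Let $\ALG$ be its final value and $\OPT$ the optimum of
\eqref{eq:problem}. A randomized algorithm has competitive ratio $\rho$ if it is
always feasible and $\E[\ALG]\ge\rho\,\OPT$ on every instance fixed in advance.

\medskip\noindent\textbf{Assumption 1.}
The numbers $\beta\in(0,1]$ and $\theta>1$ are known. For each $i$ there are
$0<L_i\le U_i\le\theta L_i$ such that, for every $t$ and every $x\neq0$ in the
domain of $H_i$:
\begin{enumerate}
\item[(a)] $\nabla_tH_i(x)\ge L_ic_{i,t}$ if $\hat c_i^Tx\le1$, and
$\nabla_tH_i(x)\le U_ic_{i,t}$ if $\hat c_i^Tx=1$;
\item[(b)] $\ip{\nabla H_i(x)}{x}\le\beta H_i(x)$ if $\hat c_i^Tx\ge1/\theta$.
\end{enumerate}
Part (a) is the definition of $L_i$ and $U_i$ in \cite{SEF}, where $U_i$ bounds
the gradient only on the budget boundary. Our constants refer to this
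definition. Part (b) also applies to points beyond the budget, and it is
automatic when $\beta=1$. Integrating along rays gives, for $s\ge1$ and $sx$ in
the domain,
\begin{equation}\label{eq:scale}
H_i(sx)\le sH_i(x)\ \text{ always},\qquad
H_i(sx)\le s^\beta H_i(x)\ \text{ if }\hat c_i^Tx\ge1/\theta .
\end{equation}

\section{Multiscale Sequential algorithm and Competitive Ratio Analysis}
\subsection{Multiscale Sequential Algorithm}
Fix $\eps\in(0,1/4]$ and put
\[
q=1+\eps,\quad J=\lceil2/\eps^2\rceil,\quad S=q^J,\quad
\delta=\frac1{3S},\quad \kappa=(1+\eps)\beta\ln\theta,\quad K=\max\{m,n\}.
\]
For each agent define an average over scales, a surrogate objective and a price:
\[
\bar H_i(x)=\frac1J\sum_{j=0}^{J-1}q^{-\beta j}H_i(q^jx),\qquad
\Phi_i=\bar H_i+\eps H_i,\qquad
p_i(x)=\begin{cases}\kappa\Phi_i(x)&\text{if }\hat c_i^Tx>2\delta,\\
0&\text{otherwise.}\end{cases}
\]
The functions $\bar H_i$ and $\Phi_i$ are monotone DR-submodular, and $p_i$ is
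non-decreasing.

\medskip\noindent\textbf{Algorithm 1.} Start from $X=0$. At step $t$:
\begin{enumerate}
\item Replace $F_t$ by $\{v\in F_t:c_{i,t}v_i\le1\text{ for all }i\}$, which
does not change $\OPT$. Let $f_{i,t}=\max\{v_i:v\in F_t\}$.
\item Repeat $K$ times:
\begin{enumerate}
\item For each $i$ with $f_{i,t}>0$, use the current row $\hat x_i$ to compute
\[
\omega_i=\hat x_i+\tfrac{\delta}{K}f_{i,t}e_t,\qquad
d_i=\big(\nabla_t\Phi_i(\omega_i)-c_{i,t}p_i(\omega_i)\big)_+ .
\]
Put $d_i=0$ for the other agents.
\item Choose $v\in F_t$ maximizing $\ip{v}{d}$, with $v_i=0$ whenever $d_i=0$.
Add $\frac\delta Kv$ to $x_t$.
\end{enumerate}
\item Add $\frac\delta Kf_t$ to $x_t$, and output $x_t$.
\end{enumerate}
The vector $f_t/n$ is the average of the points $f_{i,t}e_i\in F_t$. Hence
$x_t\in2\delta F_t\subseteq F_t$, and all evaluations of $H_i$ lie in its domain
and involve only the first $t$ coordinates. Each step evaluates each $H_i$ and
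its gradient at no more than $JK$ points.

The inner loop is the Frank--Wolfe loop of \cite{SEF}. Taking the gradient one
increment ahead removes the need for a Lipschitz gradient and for the limit
$K\to\infty$.

\subsection{Competitive Ratio Analysis}
To see where $2-\beta$ comes from, let $H$ be homogeneous of degree $\beta$ on
$\R_+^m$, and let $x\ne0$. Euler's identity and \eqref{eq:dr} give
\[
\beta H(x+y)=\ip{\nabla H(x+y)}{x+y}\le2H(x+y)-H(x)-H(y).
\]
Using \eqref{eq:dr} once more,
\begin{equation}\label{eq:key}
H(y)\le(1-\beta)H(x)+(2-\beta)\ip{\nabla H(x)}{y}.
\end{equation}
Averaging over scales recovers an approximate form of \eqref{eq:key} under
Assumption 1 alone.

\begin{theorem}\label{thm:alg}
Let $\beta\in(0,1]$ and $\eps\in(0,1/4]$. There are constants $C_\eps$ and
$\theta_0(\beta,\eps)$, independent of $m$ and $n$, with the following property.
If Assumption 1 holds with $\theta\ge\theta_0$, then Algorithm 1 is feasible and
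\[
\ALG\ge\frac{\OPT}{(1+6\eps)(\gamma\ln\theta)^\beta+C_\eps},
\]
where $\gamma=2-\beta$. If every $H_i$ is concave, the bound holds with
$\gamma=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\beta\in(0,1)$ and $n=1$, and let $\theta\to\infty$. On instances satisfying
Assumption 1, every randomized online algorithm has competitive ratio at most
\[
(1+o(1))\big((2-\beta)\ln\theta\big)^{-\beta},
\]
even if $H_1$ is required to be homogeneous of degree $\beta$. If $H_1$ is also
required to be concave, the ratio is at most $(1+o(1))(\ln\theta)^{-\beta}$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:gadget} and~\ref{app:hard}.\end{proof}

Adding agents who can receive nothing extends Theorem~\ref{thm:hard} to every
$n$. Letting $\eps\to0$ slowly in Theorem~\ref{thm:alg} shows that the two
theorems match.

\begin{remark}\label{rem:smooth}
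The homogeneous objectives in Theorem~\ref{thm:hard} have unbounded gradients
near the origin, whereas \cite{SEF} assumes a Lipschitz gradient. Both bounds of
the theorem remain true if we require a Lipschitz gradient instead of
homogeneity. This is proved in Appendix~\ref{app:hard}.
\end{remark}

The same construction determines the ratio for homogeneous objectives in the
online welfare problem, which is listed among the applications of \cite{SEF}.

\begin{theorem}\label{thm:welfare}
Remove the budget constraints from \eqref{eq:problem}. In place of Assumption 1,
let every $H_i$ be homogeneous of degree $\beta\in(0,1)$ on $\R^m_+$. Every
competitive ratio below $(\beta/(2-\beta))^\beta$ is attained for all $n$ by a
deterministic algorithm. No randomized algorithm attains a constant ratio above
this value for all $n$, even if every $F_t$ is a simplex.
\end{theorem}
\begin{proof}See Appendix~\ref{app:welfare}.\end{proof}

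\begin{remark}
Our proofs do not use the theorems of \cite{SEF}. The analysis there evaluates
the concave conjugate as $H^*(\nabla H(x))=\ip{\nabla H(x)}{x}-H(x)$, which can
fail without concavity. That identity would give \eqref{eq:key} with $1$ in
place of $2-\beta$, and hence the ratio $\beta^\beta$ without budgets.
Theorem~\ref{thm:welfare} rules this out.
\end{remark}

\section{Related Work}
\textbf{Online knapsack problems.}
Ratios of order $1/\ln\theta$ are known for one-way trading \cite{EFKT}, linear
knapsack \cite{ZCL}, several inventories \cite{MS}, concave revenues that are
separable over time \cite{Lin,Sun}, and submodular knapsack \cite{Mae}. These
classes all contain the linear objectives, which force that order. We know of no
earlier guarantee of a better order in the model of \cite{SEF}. Our hard
instances use the rising prices of \cite{EFKT,ZCL}. A threshold proportional to
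the value collected so far appears in \cite{BFS}.

\textbf{Online allocation with diminishing returns.}
The parameter $\alpha$ originates with Eghbali and Fazel \cite{EF}. Devanur and
Jain \cite{DJ} found the optimal ratios for concave functions of linear forms.
Appendix~\ref{app:welfare} combines our objectives with the upper-triangular
instances used in that line of work, which go back to \cite{KVV}. Patton
\cite{Pat} obtained $1-1/e$ for all concave DR objectives without budgets; see
also \cite{KMPS}. At $\beta=1/2$, Theorem~\ref{thm:welfare} gives
$1/\sqrt3<1-1/e$, so concavity is needed for that result even among homogeneous
objectives. Surrogates that average rescaled copies of the objective appear,
with other weights, in \cite{FW,Pat}.

\textbf{Hardness for submodular objectives.}
Kapralov, Post and Vondr\'ak \cite{KPV} showed that polynomial-time algorithms
cannot beat $1/2$ for online submodular welfare unless $\mathrm{NP}=\mathrm{RP}$.
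Feldman, Norouzi-Fard, Svensson and Zenklusen \cite{FNSZ} built coverage
functions whose optimal elements can be recognized only after later elements
arrive. We borrow this idea. The device that we add is Lemma~\ref{lem:gauge},
which produces the factor $2-\beta$.

\section{Conclusion}
For down-closed action sets, an elasticity bound $\beta$ changes the optimal
competitive ratio from order $1/\ln\theta$ to
$(1+o(1))((2-\beta)\ln\theta)^{-\beta}$, and concavity removes the factor
$2-\beta$. The budgeted results are asymptotic, and our convergence is slow
because $C_\eps=e^{O(1/\eps)}$. We have not determined the lower-order terms.

\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
We drop the index $i$ when a single agent is considered, and write $c$ for its
cost vector.

\begin{lemma}\label{lem:feas}
If $\theta$ is large enough in terms of $\beta$ and $\eps$, then Algorithm 1
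respects every budget.
\end{lemma}
\begin{proof}
Let $x,y$ be points of the domain with $c^Tx=c^Ty=1$. Then
$H(x)\ge\ip{\nabla H(x)}{x}\ge L\ge U/\theta$. By \eqref{eq:scale},
monotonicity and \eqref{eq:dr},
\begin{equation}\label{eq:range}
H(y)\le\theta^\beta H\big(x\vee(y/\theta)\big)
\le\theta^\beta\big(H(x)+U/\theta\big)\le2\theta^\beta H(x).
\end{equation}

The updates move the agent's row along an increasing piecewise linear path.
Suppose that this path reaches a point $x^1$ of cost $1$, and let $x^0$ be its
point of cost $2\delta$. The updates in line 3 cost at most
$m\delta/K\le\delta$ in total. Every other nontrivial update has $d_i>0$. At a
point $z$ of such an update that lies beyond $x^0$, we have $z\preceq\omega$,
and so
\[
\nabla_t\Phi(z)\ge\nabla_t\Phi(\omega)\ge c_tp(\omega)\ge\kappa c_t\Phi(z).
\]
Along these updates $\ln\Phi$ grows at rate at least $\kappa$ per unit of cost.
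Hence $\Phi(x^1)\ge e^{\kappa(1-3\delta)}\Phi(x^0)$, where $\Phi(x^0)>0$.

The point $x^0/(2\delta)$ has cost $1$. It lies in the domain, because its
$t$-th coordinate is at most $f_{i,t}$. So \eqref{eq:scale} and
\eqref{eq:range} give
\[
\Phi(x^1)\le2H(x^1)\le4\theta^\beta H\Big(\frac{x^0}{2\delta}\Big)
\le\frac{2\theta^\beta}{\delta}H(x^0)
\le\frac{2\theta^\beta}{\delta\eps}\Phi(x^0).
\]
Since $S\ge1+2/\eps$, we have
$\kappa(1-3\delta)\ge\frac{2+2\eps}{2+\eps}\,\beta\ln\theta$. The two estimates
of $\Phi(x^1)$ are therefore contradictory for large $\theta$.
\end{proof}

From now on $X$ is the final output and $Y$ is an optimal solution. If
$\hat x_i=0$, then $f_{i,t}=0$ for all $t$ and so $\hat y_i=0$. We discard such
agents. For the others define
\[
E_i=\sum_ty_{i,t}\big(\nabla_t\Phi_i(\hat x_i)-c_{i,t}p_i(\hat x_i)\big)_+,
\]
so that
\begin{equation}\label{eq:excess}
\ip{\nabla\Phi_i(\hat x_i)}{\hat y_i}\le
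p_i(\hat x_i)\,\hat c_i^T\hat y_i+E_i.
\end{equation}

\begin{lemma}\label{lem:excess}
$\sum_iE_i\le\delta^{-1}\sum_i\Phi_i(\hat x_i)$.
\end{lemma}
\begin{proof}
An inner update moves row $i$ to a point below $\omega_i$. By \eqref{eq:dr}, it
increases $\sum_i\Phi_i$ by at least
$\frac\delta K\ip vd\ge\frac\delta K\ip{y_t}{d}$. Because of line 3, the final
row satisfies $\hat x_i\succeq\omega_i$. Hence
$d_i\ge(\nabla_t\Phi_i(\hat x_i)-c_{i,t}p_i(\hat x_i))_+$ if $f_{i,t}>0$, while
$y_{i,t}=0$ otherwise. Sum over the $K$ updates of every step, and note that
line 3 does not decrease any $\Phi_i$.
\end{proof}

Let $b=(q^\beta-1)/\eps$. The mean value theorem gives
$\beta-\eps\le b\le\beta$.

\begin{lemma}\label{lem:key}
If $x,y\succeq0$, $x\ne0$ and $S(x+y)$ is in the domain of $H$, then
\[
\bar H(y)\le(1-b)\bar H(x)+\eps H(x)+(2-b)\ip{\nabla\Phi(x)}{y}.
\]
If $H$ is concave, the factor $2-b$ can be replaced by $1$.
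\end{lemma}
\begin{proof}
Let $z\in\{x,x+y\}$. By \eqref{eq:dr},
$\eps\ip{\nabla H(q^jz)}{q^jz}\ge H(q^{j+1}z)-H(q^jz)$. Shifting the index gives
$\sum_{j<J}q^{-\beta j}H(q^{j+1}z)\ge q^\beta(J\bar H(z)-H(z))$. Therefore
\begin{equation}\label{eq:euler}
\ip{\nabla\bar H(z)}{z}\ge b\bar H(z)-\frac{q^\beta}{J\eps}H(z)
\ge b\bar H(z)-\eps H(z).
\end{equation}
By \eqref{eq:dr} we also have
$\ip{\nabla\bar H(x+y)}{x+y}\le2\bar H(x+y)-\bar H(x)-\bar H(y)$. Combining this
with \eqref{eq:euler},
\[
\bar H(y)\le(2-b)\bar H(x+y)+\eps H(x+y)-\bar H(x).
\]
Bound the two values at $x+y$ by the right inequality in \eqref{eq:dr}, and use
$2-b\ge1$. This proves the first claim. For concave $H$, combine
$\bar H(y)\le\bar H(x)+\ip{\nabla\bar H(x)}{y-x}$ with \eqref{eq:euler} at
$z=x$.
\end{proof}

We now prove the theorem. Put $\ell=\ln\theta$ and $\lambda=1/(\gamma\ell)$.
Take $\theta$ so large that Lemma~\ref{lem:feas} applies, $\lambda\le\delta$,
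and $1/\theta\le\min\{2\delta,\ell^{-2}\}$. Fix an agent, and write
$x=\hat x_i$, $y=\hat y_i$ and $E=E_i$.

\emph{Case 1: $c^Tx>2\delta$ and $c^Ty>2/\ell$.}
Both $x$ and $\lambda y$ have cost at least $1/\theta$, and $S\lambda\le1$. So
\eqref{eq:scale} gives $\bar H(x)\le H(x)$ and
$\bar H(\lambda y)\ge\lambda^\beta H(y)$. In particular
$p(x)\le(1+\eps)\kappa H(x)$. The $t$-th coordinate of $S(x+\lambda y)$ is at
most $f_{i,t}$, so Lemma~\ref{lem:key} applies to $x$ and $\lambda y$. Together
with \eqref{eq:excess}, it yields
\begin{align*}
\lambda^\beta H(y)
&\le(1-\beta+2\eps)H(x)+(1+\eps)\gamma\lambda\big((1+\eps)\kappa H(x)+E\big)\\
&\le(1+6\eps)H(x)+3\lambda E.
\end{align*}
Here we used $\gamma\lambda\kappa=(1+\eps)\beta$ and $(1+\eps)^3\le1+4\eps$.
Thus $H(y)\le(1+6\eps)(\gamma\ell)^\beta H(x)+3E$.

\emph{Case 2: $c^Tx\le2\delta$ or $c^Ty\le2/\ell$.}
By \eqref{eq:scale}, $\Phi\le2SH$ always holds. So in this case
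$p(x)\,c^Ty\le3\Phi(x)\le6SH(x)$. Since $\eps\nabla H\preceq\nabla\Phi$,
\[
H(y)\le H(x\vee y)\le H(x)+\ip{\nabla H(x)}{y}
\le H(x)+\frac{6SH(x)+E}{\eps}.
\]

Lemma~\ref{lem:excess} gives $\sum_iE_i\le6S^2\ALG$. Summing the two cases over
the agents proves the theorem with $C_\eps=13S^2/\eps$. \qed

\section{A family of indistinguishable objectives}\label{app:gadget}
Fix $\beta\in(0,1)$. We work with functions of finitely many non-negative
variables $z=(z_0,z_1,\dots)$. Call a smooth function $R\ge0$ a \emph{residual}
if
\begin{itemize}
\item its first partial derivatives are non-positive and all its second partial
derivatives are non-negative;
\item $R$ and each of its partial derivatives, of every order, is bounded in
absolute value by a polynomial in $z$ times $e^{-z_0}$.
\end{itemize}
One may think of $R(z)$ as the mass that $z$ leaves uncovered. Residuals form a
convex cone. Define the linear transform
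\[
T[R](z)=\beta(1-\beta)\int_0^\infty\big(R(0)-R(sz)\big)s^{-1-\beta}\,ds .
\]
Convexity of $R$ along rays and a direct integration give, for $u\ge0$,
\begin{equation}\label{eq:min}
0\le R(0)-R(z)\le\min\{R(0),-\ip{\nabla R(0)}{z}\},\qquad
\beta(1-\beta)\int_0^\infty\frac{\min\{1,su\}}{s^{1+\beta}}\,ds=u^\beta .
\end{equation}
So $T[R]$ is finite, continuous, non-decreasing and homogeneous of degree
$\beta$. On $\{z_0>0\}$ the decay condition permits differentiation under the
integral. There $T[R]$ is smooth and its Hessian is entrywise non-positive.

Call $a:\R_+\to(0,1]$ \emph{admissible} if it is smooth, convex and
non-increasing, its derivatives are polynomially bounded, and $a(0)=1$.

\begin{lemma}\label{lem:ops}
Let $R$ be a residual and $a$ admissible. Then the product $a(u)R(z)$ is a
residual in $(z,u)$. If $\inf a>0$, so is the perspective $a(u)R(z/a(u))$. Both
equal $R(z)$ at $u=0$.
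\end{lemma}
\begin{proof}
For the product, the signs follow from the product rule. For the perspective,
the vector $z'=z/a(u)$ is non-decreasing in $(z,u)$. The gradient in $z$ is
$\nabla R(z')$, which is non-positive and non-decreasing. The derivative in $u$
is
\[
-|a'(u)|\,\big(R(z')-\ip{\nabla R(z')}{z'}\big).
\]
The bracket is non-negative, and its gradient in $z'$ is
$-\nabla^2R(z')z'\preceq0$. Since $|a'|$ is non-increasing, this derivative is
also non-positive and non-decreasing. The decay condition follows from the chain
rule and $\inf a\le a\le1$.
\end{proof}

We need a smooth approximation of $\min\{1,u\}$. For $\xi>0$ let
\[
\varphi(u)=1-\xi^{-1}\ln(1+Q(u)),\qquad Q(u)=(e^\xi-1)e^{-\xi u}.
\]
Then $\varphi(0)=0$, $\varphi'=Q/(1+Q)$ and $\varphi''=-\xi(\varphi')^2/Q$.
Hence
\begin{equation}\label{eq:phi}
0\le\varphi(u)\le\min\{1,u\},\qquad0\le\varphi'\le1,\qquad
-\varphi''\ge\xi e^{-\xi}(\varphi')^2.
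\end{equation}
All derivatives of $\varphi$ are bounded, $1-\varphi$ is admissible, and
$\varphi(u)\to\min\{1,u\}$ as $\xi\to\infty$.

The next lemma says that $T$ cannot distinguish a product from a suitable
perspective whose initial slope is smaller by the factor $2-\beta$.

\begin{lemma}\label{lem:gauge}
There is an integer $r_0=r_0(\beta,\xi)$ with the following property. For every
$r\ge r_0$ there is an admissible $a_r$ with $\inf a_r>0$ and
$|a_r'(0)|=\frac{\varphi'(0)}{(2-\beta)r}$ such that, for every residual $R$,
\[
T\big[a_r(u)R(z/a_r(u))\big]=T\big[(1-\varphi(u)/r)R(z)\big]
\]
as functions of $(z,u)$.
\end{lemma}
\begin{proof}
Put $\nu=1/(1-\beta)$ and $r_0=\lceil2(\nu+1)e^\xi/\xi\rceil\ge2$. Define
\[
\bar\varphi(\mu)=(1-\beta)\int_0^1s^{-\beta}\varphi(s\mu)\,ds,\qquad
\psi=1-\bar\varphi/r\in[1/2,1],\qquad h=\psi^{-\nu}\in[1,2^\nu].
\]
The weight $(1-\beta)s^{-\beta}$ is a probability density on $[0,1]$. So
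\eqref{eq:phi} and Jensen's inequality give
$-\bar\varphi''\ge\xi e^{-\xi}(\bar\varphi')^2$. It follows that
\[
h'=\frac\nu r\psi^{-\nu-1}\bar\varphi'\ge0,\qquad
h''=\frac\nu r\psi^{-\nu-2}
\Big(\psi\bar\varphi''+\frac{\nu+1}{r}(\bar\varphi')^2\Big)\le0.
\]
Also $h(0)=1$. From $\bar\varphi'(0)=\frac{1-\beta}{2-\beta}\varphi'(0)$ we get
$h'(0)=\frac{\varphi'(0)}{(2-\beta)r}$.

By concavity, $h-\mu h'$ is non-decreasing and at least $1$. So
$\mu\mapsto\mu/h(\mu)$, whose derivative is $(h-\mu h')/h^2$, is a
diffeomorphism of $\R_+$. Define $a=a_r$ by
\[
a\Big(\frac{\mu}{h(\mu)}\Big)=\frac1{h(\mu)},\qquad\text{so that}\qquad
a'\Big(\frac{\mu}{h(\mu)}\Big)=-\frac{h'(\mu)}{h(\mu)-\mu h'(\mu)}.
\]
This derivative is non-positive and non-decreasing, and $a'(0)=-h'(0)$. Higher
derivatives are obtained by applying $\frac{h^2}{h-\mu h'}\frac{d}{d\mu}$. They
are polynomially bounded, because $h$ and all its derivatives are bounded and
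$h-\mu h'\ge1$. Thus $a$ is admissible, and $a\ge2^{-\nu}$.

Differentiating
$\mu^{1-\beta}\bar\varphi(\mu)=(1-\beta)\int_0^\mu s^{-\beta}\varphi(s)\,ds$
gives $\varphi=\bar\varphi+\nu\mu\bar\varphi'$. Since $\psi=h^{\beta-1}$,
\begin{equation}\label{eq:ode}
1-\varphi/r=\psi+\nu\mu\psi'=h^{\beta-2}(h-\mu h').
\end{equation}
Now fix $(z,u)$ and substitute $s=\sigma/h(\sigma u)$. Then
$a(su)=1/h(\sigma u)$ and $s/a(su)=\sigma$. By \eqref{eq:ode} at
$\mu=\sigma u$,
\[
a(su)\,s^{-1-\beta}\,ds
=h^{-1}\cdot h^{1+\beta}\sigma^{-1-\beta}\cdot\frac{h-\mu h'}{h^2}\,d\sigma
=\Big(1-\frac{\varphi(\sigma u)}{r}\Big)\sigma^{-1-\beta}\,d\sigma.
\]
For $\sigma_0>0$ and $s_0=\sigma_0/h(\sigma_0u)$, we obtain
\[
\int_{s_0}^\infty a(su)R\Big(\frac{sz}{a(su)}\Big)\frac{ds}{s^{1+\beta}}
=\int_{\sigma_0}^\infty\Big(1-\frac{\varphi(\sigma u)}r\Big)R(\sigma z)
\frac{d\sigma}{\sigma^{1+\beta}}.
\]
Over these two ranges, the constant term $R(0)$ in the definition of $T$
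integrates to $R(0)s_0^{-\beta}/\beta$ and $R(0)\sigma_0^{-\beta}/\beta$. The
difference is $O(\sigma_0^{1-\beta})$, because $h(\sigma_0u)=1+O(\sigma_0)$.
Letting $\sigma_0\to0$ proves the identity.
\end{proof}

\begin{lemma}\label{lem:family}
Let $\eps\in(0,1/4]$, and let the integer $k$ be large enough in terms of
$\beta$ and $\eps$. Split $[m]$ into intervals, called phases. For every set
$P\subseteq[m]$ with at most $k$ elements in each phase, there is a residual
$R_P$ on $\R_+^{m+1}$ such that $W_P=T[R_P]$ has the following properties.
\begin{enumerate}
\item[(i)] The restriction of $W_P$ to $z_0,\dots,z_t$ depends on $P$ only
through $P\cap[t-1]$.
\item[(ii)] $W_P(z)\le\big(z_0+\sum_{t=1}^mz_t+\sum_{t\in P}z_t\big)^\beta$.
\item[(iii)] If $z_t\ge u/k$ for $k$ elements $t\in P$ of a single phase, then
$W_P(z)\ge(1-\eps)((2-\beta)u)^\beta$.
\item[(iv)] $\nabla_tW_P(z)\le3z_0^{\beta-1}$ for $z_0>0$ and $0\le t\le m$.
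\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:min}, \eqref{eq:phi} and dominated convergence, we can fix $\xi$
such that
\[
\beta(1-\beta)\int_0^\infty\varphi(s)s^{-1-\beta}\,ds\ge1-\eps/2.
\]
Put $k'=k+r_0$, and let $k$ be so large that $k/k'\ge1-\eps/2$.

We add one variable at a time, starting from $R=e^{-z_0}$. We maintain residuals
$A,B$ and a counter $r$ such that
\[
R=A+\frac r{k'}B.
\]
At the start of each phase, reset $(A,B,r)$ to $(0,R,k')$. At step $t$, write
$z=(z_0,\dots,z_{t-1})$ and $u_t=(2-\beta)k'z_t$, and update as follows:
\begin{align*}
t\in P:&\qquad A\leftarrow A+\tfrac1{k'}\big(1-\varphi(u_t)\big)B,
\qquad r\leftarrow r-1;\\
t\notin P:&\qquad B\leftarrow a_r(u_t)\,B\big(z/a_r(u_t)\big).
\end{align*}
The counter never drops below $r_0$. By Lemma~\ref{lem:ops}, all these functions
are residuals. Let $R_P$ be the final $R$. Setting $z_t=0$ undoes the effect of
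step $t$ on $R$ and on $B$. So the restriction of $R_P$ to $z_0,\dots,z_t$ is
the function $R$ after step $t$. Moreover, $R(z_0,0)=B(z_0,0)=e^{-z_0}$ at all
times.

(i) In terms of the state before step $t$, the new $R$ is
\begin{equation}\label{eq:two}
A+\frac r{k'}\Big(1-\frac{\varphi(u_t)}r\Big)B(z)\quad\text{if }t\in P,\qquad
A+\frac r{k'}\,a_r(u_t)B\Big(\frac z{a_r(u_t)}\Big)\quad\text{if }t\notin P.
\end{equation}
That state depends only on $P\cap[t-1]$. By Lemma~\ref{lem:gauge} and linearity,
the two functions in \eqref{eq:two} have the same transform.

(ii) Differentiating \eqref{eq:two} gives
\begin{equation}\label{eq:slopes}
-\nabla_tR_P(z_0,0)\le
\begin{cases}(2-\beta)e^{-z_0}&\text{if }t\in P,\\
(1+z_0)e^{-z_0}&\text{if }t\notin P,\text{ including }t=0.\end{cases}
\end{equation}
Take $z_0=0$ here and apply \eqref{eq:min} with $R_P(0)=1$.

(iii) By monotonicity we may assume that the $k$ coordinates equal $u/k$ and
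that all others vanish. At every multiple $sz$ of this point, $B=1$ during that
phase. Hence
\[
1-R_P(sz)=\frac k{k'}\varphi\Big((2-\beta)\frac{k'}ksu\Big)
\ge\frac k{k'}\varphi\big((2-\beta)su\big).
\]
Integrating gives $W_P(z)\ge(1-\eps/2)^2((2-\beta)u)^\beta$.

(iv) By the DR property and \eqref{eq:slopes},
\[
\nabla_tW_P(z)\le\nabla_tW_P(z_0,0)
\le\beta(1-\beta)\int_0^\infty(2+sz_0)e^{-sz_0}s^{-\beta}\,ds
=\beta(3-\beta)\Gamma(2-\beta)z_0^{\beta-1}.
\]
The claim follows because $\Gamma\le1$ on $[1,2]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\textbf{The instances.}
Fix $\eps\in(0,1/4]$ and take $k$ as in Lemma~\ref{lem:family}. Choose $D$ so
that $D$ independent trials, each with success probability $\eps$, give at least
$k$ successes with probability at least $1-\eps$. There are
\[
M=\big\lfloor\eps^{-1}\ln(\beta\eps\theta/4)\big\rfloor
\]
phases of $D$ steps each. Every step has cost $1$, and a step $t$ of phase $j$
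has weight $w_t=e^{\eps(j-1)}$. Generate $P$ in order of time: a step joins $P$
on a fresh coin flip of probability $\eps$, unless its phase already has $k$
elements of $P$. On $[0,1]^m$ define
\begin{equation}\label{eq:H}
H(x)=W_P\big(\eps w^Tx,\,w_1x_1,\dots,w_mx_m\big)+(\mathbf 1^Tx)^\beta.
\end{equation}
For $\tau\in[M]$, the instance $I_\tau$ has objective $H$, with $F_t=[0,1/k]$ in
the first $\tau$ phases and $F_t=\{0\}$ afterwards.

The argument of $W_P$ is a linear function of $x$ with non-negative
coefficients, and its first entry is positive for $x\ne0$. So $H$ is monotone
DR-submodular and homogeneous of degree $\beta$. The last term of \eqref{eq:H}
gives $\nabla_tH\ge\beta$ when $\mathbf 1^Tx\le1$. When $\mathbf 1^Tx=1$, we have
$\eps w^Tx\ge\eps$, and property (iv) gives
\[
\nabla_tH(x)\le3\eps^{\beta-1}(1+\eps)w_t+\beta\le4e^{\eps M}/\eps\le\beta\theta.
\]
Thus Assumption 1 holds with $L=\beta$ and $U=\beta\theta$. By property (iii),
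choosing $x_t=1/k$ on the elements of $P$ in phase $\tau$ shows that
\begin{equation}\label{eq:opt}
\E[\OPT(I_\tau)]\ge(1-\eps)^2\big((2-\beta)e^{\eps(\tau-1)}\big)^\beta.
\end{equation}

\textbf{The value of an online algorithm.}
Let $x$ be the output of an algorithm on $I_M$. With the same internal
randomness, its output on $I_\tau$ is $x$ truncated after phase $\tau$. Let
$\mu_j$ be the expected amount that $x$ spends in phase $j$, so that
$\sum_j\mu_j\le1$.

By property (i), $x_t$ is determined by $P\cap[t-1]$ and the internal
randomness. Hence $\E[x_t\mathbf 1_{\{t\in P\}}]\le\eps\E[x_t]$. Property (ii)
and Jensen's inequality now give
\begin{equation}\label{eq:algbound}
\E[\ALG(I_\tau)]\le
\Big((1+2\eps)\sum_{j\le\tau}e^{\eps(j-1)}\mu_j\Big)^\beta+1.
\end{equation}

Suppose that the algorithm has competitive ratio $\rho$. Taking expectations
over $P$ gives $\E[\ALG(I_\tau)]\ge\rho\,\E[\OPT(I_\tau)]$. Insert
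\eqref{eq:opt} and \eqref{eq:algbound}, divide by $e^{\beta\eps(\tau-1)}$, and
average over $\tau$. Since
$\sum_\tau\sum_{j\le\tau}e^{-\eps(\tau-j)}\mu_j\le1/(1-e^{-\eps})$, concavity of
$u^\beta$ yields
\[
\rho(1-\eps)^2(2-\beta)^\beta\le
\Big(\frac{1+2\eps}{M(1-e^{-\eps})}\Big)^\beta+\frac1{M(1-e^{-\beta\eps})}.
\]
As $\theta\to\infty$ we have $\eps M/\ln\theta\to1$. The last term is
$o((\ln\theta)^{-\beta})$ because $\beta<1$. Therefore
\[
\limsup_{\theta\to\infty}\ \rho\,\big((2-\beta)\ln\theta\big)^\beta
\le\frac1{(1-\eps)^2}\Big(\frac{(1+2\eps)\eps}{1-e^{-\eps}}\Big)^\beta.
\]
The right side tends to $1$ as $\eps\to0$, which proves the first claim.

For the concave claim, replace the first term of \eqref{eq:H} by $(w^Tx)^\beta$.
Assumption 1 and \eqref{eq:algbound} still hold, and \eqref{eq:opt} holds with
$1$ in place of $2-\beta$. The rest of the argument is unchanged. \qed

\begin{proof}[Proof of Remark~\ref{rem:smooth}]
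For $\zeta\in[0,1]$ let
\[
H_\zeta(x)=W_P\big(\zeta+\eps w^Tx,\,w_1x_1,\dots,w_mx_m\big)-W_P(\zeta,0)
+(\zeta+\mathbf 1^Tx)^{\beta/2}-\zeta^{\beta/2}.
\]
For $\zeta>0$ this function is smooth on $[0,1]^m$, so its gradient is
Lipschitz. Define $M$ with $16$ in place of $4$. Then Assumption 1(a) holds with
$L=\beta/4$ and $U=\beta\theta/4$.

At $\zeta=0$, the inequality in Assumption 1(b) is strict on the compact set
$\{x\in[0,1]^m:\mathbf 1^Tx\ge1/\theta\}$. It therefore holds for small
$\zeta>0$, simultaneously for the finitely many sets $P$. The DR property gives
$H_\zeta\le H_0$, so \eqref{eq:algbound} is preserved. Since $H_\zeta\to H_0$
uniformly, \eqref{eq:opt} holds up to one more factor $1-\eps$ when $\zeta$ is
small. In the concave case, use $(\zeta+w^Tx)^\beta-\zeta^\beta$ in place of the
two terms that involve $W_P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:welfare}}\label{app:welfare}
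\textbf{Algorithm.}
Run Algorithm 1 without truncating $F_t$, with $\Phi_i=H_i$, $p_i=0$, any $K$,
and $\delta=K/(K+n)$. Then $x_t\in\delta(1+n/K)F_t=F_t$. The proof of
Lemma~\ref{lem:excess} applies unchanged and gives
$\sum_i\ip{\nabla H_i(\hat x_i)}{\hat y_i}\le\ALG/\delta$. Apply \eqref{eq:key}
to $\hat x_i$ and $\lambda\hat y_i$ with $\lambda=\delta\beta/(2-\beta)$, and sum
over $i$:
\[
\lambda^\beta\,\OPT\le(1-\beta)\ALG+\beta\,\ALG=\ALG.
\]
Taking $K/n$ large proves the first claim.

\textbf{Hardness.}
Fix $\eps\in(0,1/4]$. Take $N=\lceil1/\eps\rceil$ groups of $M$ agents each.
There are $M$ phases of $D=\lceil(1+\eps)Nk\rceil$ steps, numbered
$M,M-1,\dots,1$ in order of time. Initially all agents are active. After each
phase, a uniformly random active agent of each group retires. So each group has
$j$ active agents in phase $j$. A step $t$ of phase $j$ has weight
$w_t=j^{-1/\beta}$, and
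\[
F_t=\{v\succeq0:\ \mathbf 1^Tv\le1/k,\ v\text{ is supported on active agents}\}.
\]

Each step $t$ independently draws a uniformly random group $g_t$. In each phase,
the set $P_g$ contains the first $k$ steps that draw $g$, or all of them if
there are fewer. Every agent of group $g$ has the objective
$W_{P_g}(\eps w^Tx,w_1x_1,\dots,w_mx_m)$. Choose $k$ large enough for
Lemma~\ref{lem:family}, and so large that $P_g$ has $k$ elements in a given
phase with probability at least $1-\eps$. This choice does not depend on $M$.

The sets $P_g$ are disjoint. Offline, we can give the steps of $P_g$ in each
phase to the member of $g$ who retires after that phase. By property (iii),
\[
\E[\OPT]\ge(1-\eps)^2N(2-\beta)^\beta\sum_{j=1}^M\frac1j.
\]

For an online algorithm, define the load of agent $i$ in group $g$ by
\[
\Lambda_i=\sum_tw_tx_{i,t}\big(1+\eps+\mathbf 1_{\{t\in P_g\}}\big).
\]
By property (ii), the value of the agent is at most $\Lambda_i^\beta$. By
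property (i), $x_t$ is independent of $g_t$. So the expected total load added in
phase $l$ is at most
\[
(1+2\eps)\,l^{-1/\beta}D/k\le(1+2\eps)^2N\,l^{-1/\beta}.
\]
Condition on all draws and decisions up to the last step of phase $l$. For each
$j\le l$, an agent active in phase $l$ retires after phase $j$ with probability
$1/l$. Hence the $N$ agents who retire after phase $j$ have expected total load
at most
\[
(1+2\eps)^2N\sum_{l\ge j}l^{-1-1/\beta}
\le(1+2\eps)^2N\beta j^{-1/\beta}\Big(1+\frac1{\beta j}\Big).
\]
By Jensen's inequality and $(1+u)^\beta\le1+\beta u$, their expected total value
is at most $(1+2\eps)^2N\beta^\beta(1/j+1/j^2)$. Summing over $j$,
\[
\E[\ALG]\le(1+2\eps)^2N\beta^\beta\Big(2+\sum_{j=1}^M\frac1j\Big).
\]
Letting $M\to\infty$ and then $\eps\to0$ shows that the competitive ratio is at
most $(\beta/(2-\beta))^\beta$. \qed

\end{document}
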